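# Periodic Inference Offloading with Bounded Lateness: A Las Vegas Scheme and a Conditional Square-Root Barrier for Deterministic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Edge Device (ED) with several inference models, assisted by an Edge Server (ES), receives a batch of jobs once every period $T$. Maximizing the accuracy of a batch within time $T$ is NP-hard, and approximation algorithms such as AMR² of Fresa and Champati may overrun $T$. In periodic operation these overruns add up. We ask whether an efficient scheduler can prevent this, assuming that each batch on its own can be scheduled within $T$.

The *debt* of a run is the largest total overrun, in periods, or total accuracy loss against the per-batch optima, over any interval. We propose a randomized policy, Accuracy Maximization using Lotteries and Registers (AMLR), whose debt is at most $\varepsilon$ forever, in every execution. For any batch sequence fixed in advance, its expected computing time per period is polynomial in the batch size and $1/\varepsilon$. If the number of models is fixed, every single batch can also be given at least its optimal accuracy.

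Deterministic policies with polynomial amortized time and polynomial memory behave very differently. Over $N$ periods they can achieve debt $O(\sqrt N/\log^kN)$ for each fixed $k$. None achieves $O(N^{1/2-\rho})$ for any $\rho>0$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Under the non-uniform Exponential Time Hypothesis, none improves on $\sqrt N$ by more than every power of $\log N$.

## I. Introduction

An ED that classifies data samples can run each sample on one of several local models, or send it to a more accurate model on an ES. Fresa and Champati [1] formulated the problem of maximizing the total accuracy of a batch subject to a makespan bound $T$. Their algorithm AMR² loses at most $2$ in total accuracy and has makespan at most $2T$. One of their motivations is periodic operation, in which the samples collected in one period are processed in the next.

A guarantee for one batch does not carry over to that setting. Let $T=3$, and let there be one local model, less accurate than the server's. Take two jobs, each needing time $1$ locally and time $2$ on the ES. The Linear Programming (LP) relaxation offloads one job and half of the other, and AMR² rounds the split job to the ES. If this batch arrives in every period, the ES receives four units of work every three time units, and the delay grows without bound.

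A better single-batch algorithm does not remove the difficulty. Unless $\mathrm P=\mathrm{NP}$, every deterministic polynomial-time algorithm overruns or loses accuracy on some feasible batch. Repeating that batch makes the error grow linearly. This leads to the following question: *can an efficient online scheduler match the total accuracy of the per-batch optima up to a constant, while keeping the lateness bounded for all time?*

The scheduler must make the errors of different periods cancel. There are three errors to cancel, namely two loads and the accuracy, and the directions in which a schedule can err change from batch to batch. Choosing signs for an arbitrary stream of vectors cannot keep their sums bounded, even with randomization [10]. We get around this by solving a batch exactly on rare occasions, so rare that the expected cost is small.

Our contributions are as follows. Throughout, every batch is assumed feasible, numbers are written in binary, and the scheduler's computing time is counted separately from the processing of jobs.

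- We propose AMLR, whose debt is at most $\varepsilon$ in every execution. In particular, every batch finishes within $(1+\varepsilon)T$ of its release. For sequences fixed in advance, the expected time per period is polynomial in the batch size and $1/\varepsilon$, and does not depend on the horizon (Theorem 1).
- For a fixed number of models, AMLR can give every batch at least its optimal accuracy. A cheaper variant uses the LP of [1] once per period and has debt $O(\log(T+1))$ forever (Corollaries 1 and 2).
- We determine what deterministic policies with polynomial amortized time and polynomial memory can do. Debt $O(\sqrt N/\log^kN)$ is achievable for each $k$ (Theorem 2). The exponent $1/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, and a polylogarithmic saving is the best possible under the non-uniform Exponential Time Hypothesis (ETH) (Theorem 3). The lower bounds hold with two local models, even if every batch fits on the smaller one.

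Section II reviews related work, and Section III gives the model. Sections IV and V describe and analyse AMLR. Section VI treats deterministic policies, and Section VII concludes.

## II. Related Works

### A. Inference Offloading and Job Scheduling

The single-batch problem is due to [1]. Ben Sada et al. [2] added an energy constraint and proposed a genetic heuristic, applied separately in each interval.

For unrelated machines with costs, Shmoys and Tardos [3] obtain optimal cost with makespan $2T$. For a fixed number of machines, Angel, Bampis and Kononov [4] obtain optimal cost with makespan $(1+\varepsilon)T$. Applied batch by batch, such a guarantee allows debt $\varepsilon N$. We reduce this to $\varepsilon$.

Our construction uses the rounded dynamic program that is standard in such schemes, and the counting argument of [5] and [1]. Lotteries that meet a budget exactly in expectation and approximately in each outcome appear in other settings, for example in [6].

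### B. Cancelling Errors over Time

Blackwell's approachability rule [7] keeps a cumulative vector error at $O(\sqrt N)$. Garber and Massalha [8] study approachability when only an approximation oracle is available. Theorem 2 is Blackwell's rule applied to our lotteries.

In Spencer's balancing game [9], an adversary forces error $\Omega(\sqrt N)$ by presenting vectors orthogonal to the current sum. We use this idea in Theorem 3. In our problem, however, a schedule without error always exists, so the obstruction must be computational.

Against a sequence fixed in advance, the optimal online discrepancy is $\Theta(\sqrt{\log N})$ [10], and it is attainable in linear time [11]. Halpern et al. [12] extend the upper bound to choosing one vector from each of a sequence of sets. All these bounds grow with $N$.

Two works are closest to our registers. Liu, Sah and Sawhney [13] construct a stationary walk that occasionally skips a vector, and suggest passing skipped vectors to further copies of the walk. Smirnov and Vershynin [14] keep a walk inside a convex body by rejecting some steps. We borrow both ideas. Those walks use symmetric steps $\pm v$, whereas our steps come from asymmetric lotteries with weights written in binary. Lemmas 3 and 4 handle this case in exact integer arithmetic.

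To our knowledge, neither a horizon-independent guarantee for efficient periodic scheduling in this model nor the separation between randomized and deterministic policies was known.

## III. System Model

### A. Models and Batches

We use the single-batch model of [1]. Models $1,\dots,m$ run on the ED, and model $m+1$ runs on the ES. Their accuracies $a_1\le\dots\le a_{m+1}$ lie in $[0,1]$ and are multiples of $1/D$ for a positive integer $D$. The period $T$ is a positive integer.

A batch has $n\ge1$ jobs, where $n$ may vary between batches. Job $j$ takes a nonnegative integer time $p_{ij}$ on model $i$, including communication when $i=m+1$. The *size* $s$ of a batch is its binary encoding length, including $T$, $D$ and the accuracies. Logarithms are to base $2$.

A schedule $x$ assigns each job to one model. Let $L_1(x)$ and $L_2(x)$ be its total times on the ED and the ES, and let $A(x)$ be its total accuracy. We assume that every batch is *feasible*, meaning that some schedule has $L_1,L_2\le T$. Let $A^*$ be the largest accuracy of such a schedule. The *excess* of $x$ is

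$$d(x)=\Big(\frac{L_1(x)}T-1,\ \frac{L_2(x)}T-1,\ A^*-A(x)\Big).$$

Vector inequalities are coordinatewise. An optimal schedule satisfies $d(x)\le0$.

### B. Periodic Operation and Debt

Batch $t$ is released at time $(t-1)T$. A *policy* then chooses its schedule $x_t$ without knowing later batches. The ED and the ES each process their work in order of release. The *debt* of a run is

$$\max_{k\in\{1,2,3\}}\ \max_I\ \sum_{t\in I}d_k(x_t),$$

where $I$ ranges over intervals of periods, including the empty interval.

The work left on machine $k\in\{1,2\}$ at the end of period $t$ satisfies $Q_{k,t}=\max\{0,\,Q_{k,t-1}+Td_k(x_t)\}$, with $Q_{k,0}=0$. Hence $Q_{k,t}/T$ is the largest sum of $d_k$ over a possibly empty interval ending at $t$. A debt of at most $\Delta$ therefore means two things:

- Every batch finishes within $(1+\Delta)T$ of its release.
- The total accuracy over any interval is at least the sum of the per-batch optima minus $\Delta$.

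### C. Efficient Policies

A policy is *efficient* if there is a nondecreasing polynomial $q$ such that the following hold on every sequence of $N$ feasible batches of size at most $s$.

1. The total computing time is at most $N\,q(s+\log N)$, in expectation if the policy is randomized.
2. The only information passed from one period to the next is a string of at most $q(s+\log N)$ bits.

The time bound is amortized, so deterministic policies may also solve an occasional batch exactly.

## IV. Accuracy Maximization using Lotteries and Registers (AMLR)

AMLR has two components. A *lottery* is a short list of schedules whose excesses are bounded by small vectors that average to zero. The *registers* choose from this list so that the chosen vectors have bounded sums.

### A. Lotteries

Put $U=TD$. Delete all pairs $(i,j)$ with $p_{ij}>T$, since no feasible schedule uses them. Give each remaining pair the cost vector

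$$c_{ij}=\begin{cases}(Dp_{ij},\ 0,\ U(1-a_i)),& i\le m,\\ (0,\ Dp_{ij},\ U(1-a_i)),& i=m+1.\end{cases}$$

These are integer vectors in $[0,U]^3$. Let $c(x)$ be the total cost of $x$, and let $b=(U,U,U(n-A^*))\in\mathbb Z^3$. Then

$$c(x)-b=U\,d(x).\tag{1}$$

For an integer $r\ge0$, a *lottery of radius $r$* is a list of at most seven triples $(x^h,v^h,\lambda_h)$. Here $x^h$ is a schedule, $v^h\in\mathbb Z^3$, and $\lambda_h$ is a positive integer. We require

$$U\,d(x^h)\le v^h,\qquad \|v^h\|_\infty\le r,\qquad \sum_h\lambda_hv^h=0.\tag{2}$$

The next two lemmas construct lotteries without computing $A^*$.

**Lemma 1.** *Suppose we are given a rational distribution on at most four schedules, with mean cost $\mu\le b$. Suppose any two of their costs differ by at most $r$ in each coordinate. Then a lottery of radius $r$ can be computed in polynomial time. If the schedules have equal accuracy, then $v^h_3=0$ for all $h$.*

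*Proof.* Let $f=\lceil\mu\rceil-\mu\in[0,1)^3$, and let $\theta$ be uniform on $[0,1)$. Generate the random schedule $x$ by cutting $[0,1)$ into at most four intervals. Set $\xi_k=1$ if $\theta<f_k$, and $\xi_k=0$ otherwise. This adds at most three cut points, so $(x,\xi)$ has at most seven outcomes. Define

$$v=c(x)+\xi-\lceil\mu\rceil=(c(x)-\mu)+(\xi-f).$$

The vector $v$ is integral and has mean zero. Since $|c_k(x)-\mu_k|\le r$ and $|\xi_k-f_k|<1$, integrality gives $|v_k|\le r$. Since $b$ is integral, $\lceil\mu\rceil\le b$, and so $v\ge U\,d(x)$ by (1). Clearing the denominators of the probabilities gives the $\lambda_h$.

If all accuracies are equal, then $\mu_3=c_3(x)$ is an integer. Hence $f_3=0$ and $v_3=0$. ∎

**Lemma 2.** *The following can be computed deterministically for any feasible batch.*

*(a) For $1/\eta$ a positive integer, a lottery of radius $\lfloor\eta U\rfloor$, in time polynomial in $s$ and $1/\eta$. If $m$ is fixed, we can also ensure $v_3^h=0$ for all $h$.*

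*(b) A lottery of radius $2U$, from one basic optimal solution of the LP relaxation.*

*Proof.* (a) Let $r=\lfloor\eta U\rfloor$ and $g=\lfloor r/n\rfloor+1$. Then $n(g-1)\le r$ and $g\ge(r+1)/n>\eta U/n$. Define rounded costs $\tilde c_{ij}=\lfloor c_{ij}/g\rfloor$.

Build a layered directed multigraph whose nodes in layer $j$ are the possible rounded totals of the first $j$ jobs. Assigning job $j$ to model $i$ is an arc from $z$ to $z+\tilde c_{ij}$, and this arc carries the *unrounded* cost $c_{ij}$. Each coordinate of a node is at most $nU/g<n^2/\eta$, so the graph has polynomial size.

Paths from the source to layer $n$ are schedules. If a path $x$ ends at $z$, then $c(x)-gz\in[0,r]^3$. Thus the costs of two paths with the same end differ by at most $r$ in each coordinate.

For each node $z$ in layer $n$, solve the following LP. Among unit flows from the source to $z$ whose first two cost coordinates are at most $U$, minimize the third cost coordinate. Keep the best flow over all $z$ for which the LP is feasible. The path of an optimal schedule is feasible for one of these LPs, so the cost $\mu$ of the best flow satisfies $\mu\le b$.

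Decompose this flow into polynomially many paths, all with the same end. By Carathéodory's theorem, $\mu$ is a convex combination of the costs of at most four of them. Such a combination is found in polynomial time as a basic feasible solution. Now apply Lemma 1.

For fixed $m$, leave the third coordinate of the nodes unrounded. It depends only on how many jobs use each model, so it takes at most $(n+1)^m$ values per layer. Paths with the same end then have equal accuracy.

(b) The relaxation has $n+2$ constraints besides nonnegativity. As in [1], [5], a basic solution therefore has at most $n+2$ positive variables, and every job accounts for at least one. So either at most two jobs are split, each between two models, or one job is split among three.

Round the split jobs independently according to their fractions. This gives at most four schedules, which differ on at most two jobs and hence by at most $2U$ in each cost coordinate. Their mean cost is the cost of the LP solution, which is at most $b$. Apply Lemma 1. ∎

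### B. Registers

Fix a lottery of radius $r$. We arrange its vectors into a closed walk that stays near the origin, which is an explicit instance of the Steinitz lemma.

Let $E$ be the set of *steps* $u=(h,\ell)$ with $1\le\ell\le\lambda_h$. Order them by $\ell/\lambda_h$, breaking ties by $h$. Let $S^-(u)$ be the sum of $v^{h'}$ over all steps $(h',\ell')$ preceding $u$, and let $S^+(u)=S^-(u)+v^h$. The walk may be exponentially long, but we never write it down.

**Lemma 3.** *The points $S^\pm(u)$ can be computed from $u$ in polynomial time and satisfy $\|S^\pm(u)\|_\infty\le7r$. If $u$ is uniform on $E$, then $S^-(u)$ and $S^+(u)$ have the same distribution.*

*Proof.* Let $u=(h,\ell)$ and $\theta=\ell/\lambda_h$. The number $n_{h'}$ of steps of type $h'$ preceding $u$ is $\lfloor\theta\lambda_{h'}\rfloor$ for $h'<h$, and $\lceil\theta\lambda_{h'}\rceil-1$ for $h'\ge h$. In both cases $|n_{h'}-\theta\lambda_{h'}|\le1$. By (2),

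$$S^-(u)=\sum_{h'}n_{h'}v^{h'}=\sum_{h'}(n_{h'}-\theta\lambda_{h'})v^{h'},$$

which has norm at most $7r$.

All the steps sum to zero, so $S^+(u)=S^-(u')$, where $u'$ is the cyclic successor of $u$. The remaining claims follow. ∎

Define the integer boxes

$$\mathcal B=[-35r,35r]^3\cap\mathbb Z^3,\qquad \mathcal B'=[-28r,28r]^3\cap\mathbb Z^3.$$

A *register* holds a point $Z\in\mathcal B$. A *trial* on the register draws a uniform step $u=(h,\ell)\in E$. The trial *succeeds* if $Z-S^-(u)\in\mathcal B'$, in which case $Z$ is replaced by $Z+v^h$. Otherwise $Z$ is unchanged.

**Lemma 4.** *A register always remains in $\mathcal B$. If it is uniform on $\mathcal B$, a trial succeeds with probability greater than $1/2$. In that case, conditioned on success, the register has the same distribution before and after the trial.*

*Proof.* On success put $y=Z-S^-(u)\in\mathcal B'$. The new value is $y+S^+(u)$, which lies in $\mathcal B$ by Lemma 3.

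Likewise $\mathcal B'+S^-(u)\subseteq\mathcal B$ for every $u$. So $(Z,u)\mapsto(y,u)$ is a bijection from the successful pairs onto $\mathcal B'\times E$. For uniform $Z$, the success probability is therefore

$$\frac{|\mathcal B'|}{|\mathcal B|}=\Big(\frac{56r+1}{70r+1}\Big)^3\ge\frac{64}{125}>\frac12.$$

Conditioned on success, $y$ and $u$ are independent and uniform. The old and new values are $y+S^-(u)$ and $y+S^+(u)$, which have the same distribution by Lemma 3. ∎

### C. AMLR Description

We assume without loss of generality that $1/\varepsilon$ is a positive integer.

**Algorithm 1: AMLR**

*Initialization.* Set $K=\lceil2\log(T+1)\rceil$, $\eta=\varepsilon/(70K)$ and $r=\lfloor\eta U\rfloor$. Draw registers $Z_1,\dots,Z_K$ independently and uniformly from $\mathcal B$.

*In each period:*

1. Compute a lottery of radius $r$ for the current batch by Lemma 2(a).
2. Run independent trials on $Z_1,Z_2,\dots,Z_K$ in turn, stopping at the first success.
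3. If a trial succeeds with step $(h,\ell)$, use the schedule $x^h$.
4. If all $K$ trials fail, compute and use an optimal schedule.

Step 4 uses the dynamic program that stores the best accuracy of the first $j$ jobs for each $j$ and each pair of loads in $\{0,\dots,T\}^2$. It takes $O(nm(T+1)^2)$ arithmetic operations. All uniform draws are made exactly from fair bits by rejection sampling, in expected polynomial time.

## V. Analysis of AMLR

The bound on the debt uses only the fact that the registers stay in their box. Randomness is needed only for the running time.

**Theorem 1.** *On every finite or infinite sequence of feasible batches, AMLR has debt at most $\varepsilon$ in every execution. If the sequence is fixed in advance, its expected computing time in each period is polynomial in the size of that period's batch and $1/\varepsilon$. It carries $O(\log(T+1)\log(U+1))$ bits between periods.*

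*Proof.* Let $V_t$ be the sum of the registers after period $t$. If a trial succeeds, then $V_t-V_{t-1}=v^h\ge U\,d(x_t)$. If all trials fail, then $V_t-V_{t-1}=0\ge U\,d(x_t)$, because $x_t$ is optimal. Summing over an interval and using Lemma 4, we obtain for each coordinate $k$

$$U\sum_{t=t_1}^{t_2}d_k(x_t)\le(V_{t_2}-V_{t_1-1})_k\le70rK\le\varepsilon U.\tag{3}$$

Now fix the sequence in advance. Each lottery depends only on its batch, so the lotteries are fixed too. We claim that at the start of every period the registers are independent and uniform on $\mathcal B$.

This holds initially. Suppose it holds at the start of a period, and imagine drawing all $K$ steps $u_1,\dots,u_K$ at once. The pairs $(Z_i,u_i)$ are independent. The event that the first success occurs at register $i$ is an intersection of events that each concern one pair. Conditioned on this event, the pairs remain independent. Only $Z_i$ changes, and by Lemma 4 its conditional distribution is preserved. Hence the conditional joint distribution of the registers is preserved. If all trials fail, nothing changes. Averaging over these $K+1$ events proves the claim.

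By the claim and Lemma 4, Step 4 is reached in any given period with probability at most $2^{-K}\le(T+1)^{-2}$. Its expected cost is thus $O(nm)$ arithmetic operations. The expected number of trials is at most $2$. Step 1 takes time polynomial in $s$ and $1/\eta=70K/\varepsilon$. Only the registers are carried between periods. ∎

The accuracy guarantee can be made to hold for each batch separately.

**Corollary 1.** *Suppose that $\varepsilon<1/D$, or that $m$ is fixed and Step 1 uses lotteries with $v^h_3=0$. Then in every execution each batch finishes within $(1+\varepsilon)T$ of its release and receives at least its optimal accuracy. The time bound of Theorem 1 still holds.*

*Proof.* In the first case, $d_3(x_t)\le\varepsilon<1/D$ and $d_3(x_t)$ is a multiple of $1/D$, so $d_3(x_t)\le0$. In the second case, every schedule used has $d_3\le0$, by (2) or by optimality. ∎

The LP used by AMR² already suffices for a debt that does not grow with the horizon.

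**Corollary 2.** *Run AMLR with $r=2U$ and the lotteries of Lemma 2(b). Its debt is at most $140\lceil2\log(T+1)\rceil$ in every execution. For a sequence fixed in advance, each period needs one solution of the LP relaxation and, in expectation, $O(nm)$ further arithmetic operations and at most two trials.*

*Proof.* The proof of Theorem 1 applies, with $70rK=140KU$ in (3). ∎

***Remark.*** One cannot expect to take $\varepsilon=0$ in Theorem 1. Zero debt requires an optimal schedule for the first batch, and finding even a feasible one includes the Partition problem.

## VI. Deterministic Policies

### A. An Upper Bound

Without the registers, the lotteries can be combined with Blackwell's rule [7].

**Theorem 2.** *For every fixed integer $k\ge0$ there is an efficient deterministic policy whose debt on every sequence of $N\ge2$ feasible batches is $O(\sqrt N/\log^kN)$. The implied constant depends only on $k$.*

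*Proof.* Let $V_0=0$. In period $t$, compute the lottery of Lemma 2(a) with $\eta_t=\lceil\log(t+1)\rceil^{-k}$. By (2), some $h$ satisfies $\langle V_{t-1},v^h\rangle\le0$. Use $x^h$ and set $V_t=V_{t-1}+v^h$. For $t\le N$,

$$\|V_t\|_2^2\le3U^2\sum_{i\le N}\eta_i^2=O\big(U^2N/\log^{2k}N\big),$$

as one sees by splitting the sum at $i=\sqrt N$. Telescoping as in (3) bounds the debt by $2\max_t\|V_t\|_2/U$. The policy stores only $t$ and $V_t$, and its time in period $t$ is polynomial in $s+\log t$. ∎

### B. Hard Batches

For the lower bound, fix $m=2$ and any rational accuracies $a_1<a_2<a_3$. Put

$$\delta_1=a_2-a_1,\qquad\delta_2=a_3-a_2,\qquad\kappa=\lceil2\delta_2/\delta_1\rceil.$$

For positive integers $\nu$ and $W$, a *$(\nu,W)$-instance* of Subset Sum consists of nonnegative integers $w_1,\dots,w_\nu$ with sum $\sigma\le W$, and an integer target $0\le\tau\le\sigma$. It is a *yes-instance* if some subset has weight $\tau$. We append $\nu$ items of weight zero, so that a yes-instance has a solution with exactly $\nu$ of the $2\nu$ items.

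Let $H$ be a positive integer, and let $\alpha,\beta\in[H,4H]$ be integers. Set

$$\gamma=\alpha+(\kappa+1)\beta,\qquad P=8(\kappa+2)HW,\qquad T=(\nu+1)P.$$

The period $T$ does not depend on $\alpha$ or $\beta$. We encode the instance by the following batch of $2\nu+2$ jobs.

| Job | Model 1 | Model 2 | Model 3 (ES) |
|---|---|---|---|
| $j\le2\nu$ | $1$ | $P+\gamma w_j$ | $P+\beta w_j$ |
| $2\nu+1$ | $1$ | $P-\gamma(\sigma-\tau)$ | $P$ |
| $2\nu+2$ | $1$ | $P$ | $P-\beta\tau$ |

Since $\beta W\le\gamma W\le P/2$, all times on models 2 and 3 lie in $[P/2,3P/2]$. The batch is feasible, because all its jobs fit on model 1.

For a schedule $x$, let $F$ be the set of offloaded jobs among the first $2\nu$, and define

$$e(x)=\sum_{j\in F}w_j-\tau.$$

Then $|e(x)|\le W$, and a schedule with $e(x)=0$ reveals a solution of the instance. Define two linear forms with nonnegative coefficients:

$$\varphi_2(d)=Td_2+\frac P{\delta_2}d_3,\qquad \varphi_1(d)=Td_1+Td_2+\kappa\,\varphi_2(d).$$

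The next lemma shows that missing the target produces an error in the direction $\pm(-\alpha,\beta)$, which the adversary controls.

**Lemma 5.** *For the batch of a yes-instance, every schedule $x$ satisfies*

$$\varphi_1(d(x))\ge-\alpha\,e(x),\qquad\varphi_2(d(x))\ge\beta\,e(x).$$

*Proof.* Offload a solution with $\nu$ items together with job $2\nu+2$, and run the other jobs on model 2. Both loads equal $T$. Hence $A^*\ge(\nu+1)(a_2+a_3)$.

Now suppose that $x$ offloads $\nu+1+k$ jobs, where $k$ may be negative, and runs $\zeta$ jobs on model 1. Write $e=e(x)$. Then

$$d_3\ge\zeta\delta_1-k\delta_2,\qquad Td_2\ge kP+\beta e.$$

If all $\nu+1-k$ local jobs ran on model 2, their load would be at least $T-kP-\gamma e$. Moving a job to model 1 saves at most $2P$, so

$$Td_1\ge-kP-\gamma e-2P\zeta.$$

The first two inequalities give $\varphi_2\ge\beta e+P\zeta\delta_1/\delta_2\ge\beta e$. Using all three, we obtain

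$$\varphi_1\ge\big((\kappa+1)\beta-\gamma\big)e+P\zeta\,(\kappa\delta_1/\delta_2-2)\ge-\alpha e.\qquad∎$$

### C. The Lower Bound

Fix an efficient deterministic policy, with polynomial $q$. Let $\Delta(N)$ be the supremum of its debt, for the above accuracies, over all $T$ and all sequences of at most $N$ feasible batches. Put

$$c_0=256(\kappa+1)(\kappa+2)/\delta_2.$$

We show that a policy with small debt must reach a memory state in which it quickly solves every yes-instance.

**Lemma 6.** *If $\max\{1,\Delta(N)\}\le\sqrt N/(c_0\nu W)$, then the $(\nu,W)$-instances of Subset Sum are decided by a circuit of size polynomial in $\nu+\log N$. The polynomial depends only on the policy and the accuracies.*

*Proof.* Let $B=\max\{1,\Delta(N)\}$, and set

$$G=\lfloor\sqrt N/4\rfloor,\qquad H=8G,\qquad R=HG.$$

Then $H^2=8R$. The hypothesis gives

$$G\ge\sqrt N/8\ge c_0B\nu W/8\ge4W.\tag{4}$$

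We use the batches of Section VI-B with this $H$. Since $T\le16(\kappa+2)\nu WH\le N$, their sizes are at most some $s=O(\nu\log N)$. Put $\bar q=q(s+\log N)$.

The coefficients of each $\varphi_i$ sum to at most $2(\kappa+1)T/\delta_2$. So for $i=1,2$ and every $t\le N$,

$$\sum_{t'\le t}\varphi_i(d(x_{t'}))\le\frac{2(\kappa+1)TB}{\delta_2}\le\frac{c_0B\nu W}8H\le R.\tag{5}$$

An adversary maintains a point $X=(X_1,X_2)$, initially $(3R,3R)$. In each of at most $N$ periods it sets

$$\alpha=\lfloor HX_2/R\rfloor,\qquad\beta=\lfloor HX_1/R\rfloor.$$

It then examines how the policy, with its current memory, would respond to the batch of each $(\nu,W)$ yes-instance.

**Case 1:** Some response has $e\ne0$. The adversary releases such a batch.

**Case 2:** All responses have $e=0$, but one takes more than $8\bar q$ time. The adversary releases such a batch.

**Case 3:** All responses have $e=0$ and take at most $8\bar q$ time. The adversary stops.

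After each release, $X$ is replaced by $X'=X+e\,(-\alpha,\beta)$. We claim that throughout

$$X\in[R,4R]^2,\qquad\|X\|_2^2\ge18R^2.\tag{6}$$

In particular, $\alpha$ and $\beta$ always lie in $[H,4H]$, as the construction requires.

The claim holds initially. Assume that it holds before a release. Without the floors, $(-\alpha,\beta)$ would be orthogonal to $X$. With them, $|-\alpha X_1+\beta X_2|\le4R$. Hence

$$\|X'\|_2^2-\|X\|_2^2\ge-8R|e|+2H^2e^2=H^2(2e^2-|e|).\tag{7}$$

The right side is zero in Case 2 and at least $H^2$ in Case 1. This preserves the bound on the norm.

By Lemma 5 and (5), both coordinates of $X'$ are at most $4R$. By (4), each coordinate moves by at most $4HW\le R$, so both remain nonnegative. Therefore $(X_i')^2\ge18R^2-16R^2$ for $i=1,2$, which gives $X_i'\ge R$. This proves (6).

Suppose that the adversary releases $N$ batches. By (6), $\|X\|_2^2$ stays between $18R^2$ and $32R^2$. By (7), the number of occurrences of Case 1 is at most

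$$14R^2/H^2=14G^2\le7N/8.$$

Case 2 occurs fewer than $N/8$ times, because the total computing time is at most $N\bar q$. These counts add up to less than $N$, a contradiction. Hence Case 3 is reached.

Hard-wire the numbers $H,W,\alpha,\beta$ and the policy's memory at that moment, which has at most $\bar q$ bits. Given a $(\nu,W)$-instance, build its batch and simulate the policy for $8\bar q$ steps. Accept if it outputs a schedule with $e=0$. Every yes-instance is accepted, by the definition of Case 3. No other instance has such a schedule. The resulting circuit has size polynomial in $\nu+\log N$. ∎

The non-uniform ETH asserts that, for some $\xi>0$, 3-SAT on $v$ variables has no circuits of size $O(2^{\xi v})$. By the sparsification lemma [15], an equivalent statement is obtained by letting $v$ count clauses.

**Theorem 3.** *Fix $m=2$ and rational accuracies $a_1<a_2<a_3$. Let $\Delta(N)$ be the worst-case debt of an efficient deterministic policy, over all $T$ and all sequences of at most $N$ feasible batches.*

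*(a) If $\Delta(N)=O\big(\sqrt N\,2^{-(\log N)^\rho}\big)$ for some $\rho\in(0,1)$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. In particular, this follows if $\Delta(N)=O(N^{1/2-\rho'})$ for some $\rho'>0$.*

*(b) If $\Delta(N)=O(\sqrt N/\log^kN)$ for every $k$, then the non-uniform ETH is false.*

*Proof.* (a) Let $C\ge1$ be the implied constant. Given $\nu$ and $W$, choose $N$ with

$$\log N=\big\lceil(\log(Cc_0\nu W))^{1/\rho}+2\log(c_0\nu W)\big\rceil.$$

The hypothesis of Lemma 6 holds, and $\log N$ is polynomial in $\log(2\nu W)$. So the NP-complete problem Subset Sum has circuits of polynomial size.

(b) Let $C_k\ge1$ be the implied constant for $k\ge1$, and choose $N$ with

$$\log N=\big\lceil(C_kc_0\nu W)^{1/k}+2\log(c_0\nu W)\big\rceil.$$

Lemma 6 applies again, and the degree of its polynomial does not depend on $k$. Taking $k$ large gives circuits of size $\mathrm{poly}(\nu)\,W^{\xi}$ for any desired $\xi>0$.

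The textbook reduction [16] maps a 3-CNF formula with $v$ clauses to a Subset Sum instance with $\nu=O(v)$ and $W=2^{O(v)}$. Hence 3-SAT has circuits of size $O(2^{\xi v})$ for every $\xi>0$. ∎

***Remark.*** The proof uses the debt only on intervals that start at period 1. It therefore also applies when accuracy is compared only in total from the start of the run. The binary encoding of $T$ is essential, since a policy allowed time polynomial in $T$ can solve every batch exactly.

## VII. Conclusion

We studied inference offloading in periodic operation, where the overrun of one batch delays the next. For feasible batches fixed in advance, AMLR keeps both the lateness and the cumulative accuracy loss within any prescribed $\varepsilon$ forever, in expected polynomial time per period. Deterministic policies with polynomial amortized time and polynomial memory cannot improve the exponent in the debt $\sqrt N$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

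The results are theoretical, and we have not optimized the polynomial in Lemma 2(a). The LP variant of Corollary 2 is the more natural candidate for implementation. It remains open whether Theorem 3 holds for policies with unbounded random-access memory.

## References

[1] A. Fresa and J. P. Champati, "Offloading algorithms for maximizing inference accuracy on edge device under a time constraint," arXiv:2112.11413, 2021.

[2] A. Ben Sada, A. Khelloufi, A. Naouri, H. Ning, and S. Dhelim, "Selective task offloading for maximum inference accuracy and energy efficient real-time IoT sensing systems," arXiv:2402.16904, 2024.

[3] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming*, vol. 62, pp. 461–474, 1993.

[4] E. Angel, E. Bampis, and A. Kononov, "A FPTAS for approximating the unrelated parallel machines scheduling problem with costs," in *Proc. ESA*, 2001.

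[5] C. N. Potts, "Analysis of a linear programming heuristic for scheduling unrelated parallel machines," *Discrete Applied Mathematics*, vol. 10, no. 2, pp. 155–164, 1985.

[6] H. Aziz, X. Lu, M. Suzuki, J. Vollen, and T. Walsh, "Fair lotteries for participatory budgeting," in *Proc. AAAI*, 2024.

[7] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, no. 1, pp. 1–8, 1956.

[8] D. Garber and M. Massalha, "Blackwell's approachability with approximation algorithms," arXiv:2502.03919, 2025.

[9] J. Spencer, "Balancing games," *Journal of Combinatorial Theory, Series B*, vol. 23, no. 1, pp. 68–74, 1977.

[10] J. Kulkarni, V. Reis, and T. Rothvoss, "Optimal online discrepancy minimization," in *Proc. ACM STOC*, 2024, pp. 1832–1840.

[11] I. Aden-Ali, "Optimal online discrepancy minimization in linear time," arXiv:2607.04388, 2026.

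[12] D. Halpern, A. Psomas, P. Verma, and D. Xie, "Online envy minimization and multicolor discrepancy: Equivalences and separations," arXiv:2502.14624, 2025.

[13] Y. P. Liu, A. Sah, and M. Sawhney, "A Gaussian fixed point random walk," in *Proc. ITCS*, 2022.

[14] G. Smirnov and R. Vershynin, "Discrepancy and Fisher information," arXiv:2605.13107, 2026.

[15] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, no. 4, pp. 512–530, 2001.

[16] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein, *Introduction to Algorithms*, 3rd ed. MIT Press, 2009, Sec. 34.5.5.
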